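# How far can the Mahalanobis distance repair the K-means algorithm? A sharp threshold for two homoscedastic normal clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The K-means algorithm performs poorly on elongated clusters, and the usual remedy is an estimated Mahalanobis distance. This paper determines when the remedy works for $K=2$ and a homoscedastic normal mixture with proportions $p\le 1/2$ and $1-p$ in dimension $d\ge2$. It covers every affine equivariant metric computed from the cluster sizes, the cluster means and the pooled covariance matrix. In the population, the optimal boundary is either parallel to the Bayes boundary or independent of the true labels. It is parallel at every separation if and only if $p\ge p^*=(3-\sqrt3)/6\approx0.211$, and in that case the population iteration finds the Bayes direction from every informative half-space. For $p<p^*$ the optimal partition has misclassification rate $1/2$ below a critical separation, which is asymptotic to $\{2/((\pi-2)p)\}^{1/2}$ as $p\to0$. Moreover, for $p<p^*$ and any sample size above a constant multiple of $d$, with high probability exponentially many (in $d$) random starts all end with misclassification rate near $1/2$, however far apart the clusters are.

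*Keywords:* Clustering; K-means algorithm; Determinant criterion; Elongation; Mixing proportion; Misclassification rate

## 1. Introduction

The K-means algorithm and the normal mixture model (MM) method are two standard ways of dividing unlabeled observations into groups. The first relies on Euclidean distance, so its performance depends on the shape of the groups. Qiu and Tamhane (2007) compared the two methods for univariate data. Qiu (2010) treated two bivariate clusters with a common covariance matrix, and showed that elongating the clusters turns the K-means line and the Bayes line in opposite directions. He listed the Mahalanobis distance among the proposed remedies. We ask how much of the loss this remedy can recover.

The remedy has a long history. Friedman and Rubin (1967) proposed minimizing the determinant of the within-cluster scatter matrix. Scott and Symons (1971) derived this criterion from a likelihood and observed that it favors groups of similar size. Flammarion et al. (2017) showed that, for two clusters, K-means on whitened data amounts to maximizing the correlation between the partition and a projection. The strongest guarantees we know are those of Davis et al. (2021). For equal proportions and diverging separation they proved that the global optimum of the symmetric version of the criterion attains the optimal error rate. They also treated unequal proportions for well separated components.

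Negative results are known in other settings. Chakravarti et al. (2019) found when a symmetric Euclidean 2-means split of a balanced mixture follows a noise coordinate. Jin et al. (2016) showed that random starts can fail for the EM algorithm with three or more components. Lederman et al. (2026) showed that the Euclidean algorithm stalls when the dimension greatly exceeds the sample size.

We show that the Mahalanobis version has a sharp threshold at $p(1-p)=1/6$. On one side, in the population, it finds the Bayes direction at every separation. On the other side, its global optimum can be useless, and in high dimension its randomly started iteration fails even for spherical, arbitrarily distant clusters and arbitrarily large samples. The constant $1/6$ is familiar from projection pursuit: the excess kurtosis of the mixture changes sign there (Peña and Prieto, 2001; Radojičić et al., 2021). This explains its appearance at small separations. The main work is to prove that it remains exact for K-means at all separations, where no moment expansion applies.

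The paper is organized as follows. Section 2 gives the model and Section 3 the algorithm. Section 4 studies the classification rule in the population. Section 5 proves the lower bound for finite samples. Section 6 is a discussion. Two inequalities are proved in the Appendix.

## 2. Homoscedastic normal mixture model

Let $Y$ be a Bernoulli label with mean $p\in(0,1/2]$, and put $q=1-p$. Given $Y=i$, let $X\sim N_d(\mu_i,\Sigma)$, where $d\ge2$. The separation is
$$\Delta=\{(\mu_1-\mu_0)'\Sigma^{-1}(\mu_1-\mu_0)\}^{1/2}>0 .$$
Write $\phi,\Phi$ for the standard normal density and distribution function, and $\Psi=\Phi-1/2$. The expected misclassification rate of the partition $(H,H^c)$ is
$$\mathrm{EMCR}(H)=\min\{\Pr(1_H(X)\ne Y),\ \Pr(1_H(X)=Y)\}.$$
The Bayes rule, which the MM method estimates, is a half-space with normal $\Sigma^{-1}(\mu_1-\mu_0)$. Its EMCR is at most $\Phi(-\Delta/2)$.

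Call a half-space *parallel* if its boundary is parallel to the Bayes boundary. Call it *blind* if its boundary passes through $EX$ and its normal is orthogonal to $\mu_1-\mu_0$. A blind half-space is independent of $Y$ and has EMCR exactly $1/2$.

All procedures below are affine equivariant. We may therefore assume that
$$X=N+\Delta(Y-p)e_1,\qquad N\sim N_d(0,I)\text{ independent of }Y .$$
The total covariance matrix is then $T=I+pq\Delta^2e_1e_1'$. We put $\theta=pq\Delta^2/(1+pq\Delta^2)$.

## 3. The K-means algorithm with the Mahalanobis distance

For a set $H$ of probability $P\in(0,1)$, let $m_1$ and $m_0$ be the means of $X$ on $H$ and $H^c$, and let $g=m_1-m_0$. The pooled within-cluster covariance matrix is $W=T-P(1-P)gg'$. Minimizing $|W|$ is the same as maximizing
$$J(H)=1-|W|/|T|=\max_v\operatorname{corr}^2(1_H,v'X).$$
The maximum over $v$ is attained at $T^{-1}g$. When $g\neq 0$, one step of the algorithm replaces $H$ by
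$$H^+=\{x:\ g'T^{-1}(x-(m_0+m_1)/2)>0\}.\tag{3.1}$$
The next proposition shows that the choice of $T$ in this formula is immaterial. For example, re-estimating $W$ at each step gives the same algorithm.

**Proposition 1.** *Let $\Omega(P,T,g)$ be positive definite, with $\Omega(P,LTL',Lg)=L\,\Omega(P,T,g)L'$ for every nonsingular $L$. Assigning each point to the nearer of $m_0,m_1$ in the metric $\Omega^{-1}$ gives (3.1).*

**Proof.** By equivariance take $T=I$. Let $L$ fix $g$ and negate its orthogonal complement. Then $\Omega$ commutes with $L$, so $\Omega^{-1}g$ is a positive multiple of $g$. ∎

For a half-space $H$ with normal $v$, let $\rho(H)=\operatorname{corr}^2(1_H,v'X)\le J(H)$. The step (3.1) is an ordinary univariate K-means step for the projection on $T^{-1}g$. Hence
$$J(H)\le\rho(H^+)\le J(H^+).\tag{3.2}$$
This also holds for an empirical distribution. In the population the first inequality is strict unless $H^+=H$ almost surely. In particular, maximizers of $J$ are half-spaces and fixed points.

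## 4. The classification rule in the population

### 4.1. Reduction to one variable

Let $H=\{v'X>t\}$ with $\|v\|=1$, and put $\delta=\Delta v_1$. Passing to $H^c$ if necessary, we take $\delta\ge0$. Then $v'X=Z+\delta(Y-p)$ with $Z$ standard normal. Define
$$a=t+p\delta,\qquad b=q\delta-t,\qquad f=q\phi(a)+p\phi(b),\qquad A=\frac{\Psi(a)+\Psi(b)}{\delta}.$$
Thus $A$ is the average of $\phi$ over $[-a,b]$, and $A=f=\phi(t)$ at $\delta=0$. Also put
$$V=1+pq\delta^2,\qquad M=f+pq\delta^2A,\qquad D=q\Psi(a)-p\Psi(b).$$
Direct integration gives $P=1/2-D$, $E[Z1_H]=f$ and $E[(Y-p)1_H]=pq\delta A$. Therefore
$$E[X1_H]=fv+pq\Delta\delta A\,e_1.\tag{4.1}$$
Writing $v=v_1e_1+v_\perp$, the normal of $H^+$ is a positive multiple of
$$v_\perp+\{1+\theta(A/f-1)\}v_1e_1.\tag{4.2}$$
So an oblique boundary turns toward the Bayes boundary exactly when $A>f$.

The midpoint of the two projected cluster means is
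$$\Gamma(\delta,t)=\frac{MD}{1/4-D^2}.$$
Call $t$ *self-consistent* if $t=\Gamma(\delta,t)$. The function $\Gamma_0=\Gamma(0,\cdot)$ is the average of the two truncated normal means. It is odd, with derivative in $(0,1)$.

For $\delta>0$, a self-consistent $t$ has $a,b>0$. Indeed, suppose $t$ is at or below both component means. In each component the mean excess above $t$ is at least $\sqrt{2/\pi}$ and the mean shortfall below $t$ is at most $\sqrt{2/\pi}$, strictly so for the upper component. Hence $\Gamma>t$. The other side is symmetric.

Let $R(\delta)$ be the maximum, over all events, of the squared correlation of the event's indicator with $Z+\delta(Y-p)$. This is the univariate 2-means problem. The maximum is attained at a self-consistent threshold, $R$ is continuous, and $R(0)=2/\pi$. Moreover,
$$\max_HJ(H)=\max_{0\le\delta\le\Delta}R(\delta).\tag{4.3}$$

Now fix $H$ with $\delta>0$ and vary the projection. For $\tilde\delta\ge0$,
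$$R(\tilde\delta)\ge\operatorname{corr}^2\big(1_H,Z+\tilde\delta(Y-p)\big)=\frac{(f+pq\delta\tilde\delta A)^2}{(1+pq\tilde\delta^2)P(1-P)}.\tag{4.4}$$
The right side increases strictly up to $\tilde\delta=\delta A/f$ and then decreases strictly. Its maximum is
$$\bar J(\delta,t)=\frac{f^2+pq\delta^2A^2}{P(1-P)}.$$
Consequently, if $A>f$ at an optimal threshold for $\delta$, then $R$ exceeds $R(\delta)$ immediately to the right of $\delta$. If $A<f$, it does so immediately to the left.

**Lemma 1.** *For small $\delta\ge0$ there is a unique self-consistent threshold $t^*(\delta)$. It is smooth in $\delta$, and at this threshold*
$$A-f=\phi(0)(pq-1/6)\delta^2+O(\delta^4).$$
*These statements hold uniformly in $p$.*

**Proof.** A self-consistent threshold has $|t|\le\delta$. Taylor expansion gives $\Gamma=(2/\pi)t+O(|t|^3+\delta^3)$. The implicit function theorem, applied on the compact range $0\le p\le1/2$, gives uniqueness, smoothness and $t^*=O(\delta^3)$. Then
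$$A/\phi(0)=1-(1-3pq)\delta^2/6+O(\delta^4),\qquad f/\phi(0)=1-pq\delta^2/2+O(\delta^4).\qquad∎$$

The next two lemmas hold at all separations. They are proved in the Appendix.

**Lemma 2.** *If $pq\ge1/6$ and $\delta>0$, then $A>f$ at every self-consistent threshold.*

**Lemma 3.** *For every $p$, the function $R$ has no local maximum at a point $\delta>0$ with $R(\delta)\ge2/\pi$.*

### 4.2. The optimal partition

**Proposition 2.** *There is a number $\Delta_c=\Delta_c(p)$, not depending on $d\ge2$ or $\Sigma$, with the following properties.*

*(i) If $\Delta<\Delta_c$, every maximizer of $J$ is blind. If $\Delta>\Delta_c$, every maximizer is parallel. If $\Delta=\Delta_c>0$, both kinds occur and there are no others.*

*(ii) $\Delta_c=0$ if and only if $pq\ge1/6$.*

*(iii) $pq\Delta_c^2<2/(\pi-2)$ for all $p$, and $p\Delta_c^2\to2/(\pi-2)$ as $p\to0$.*

**Proof.** Define $\Delta_c=\sup\{s\ge0:R\le2/\pi\text{ on }[0,s]\}$. The event $\{Y=1\}$ is not a threshold event, so $R(\delta)>pq\delta^2/(1+pq\delta^2)$. This gives the inequality in (iii).

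(i) By Lemma 3, the maximum in (4.3) can be attained only at $\delta=0$ or $\delta=\Delta$. These give blind and parallel half-spaces, respectively. If $\Delta>\Delta_c$, the maximum exceeds $2/\pi$, so only $\delta=\Delta$ is possible. If $\Delta<\Delta_c$, the equality $R(\Delta)=2/\pi$ would make $\Delta$ a local maximum, contrary to Lemma 3. Finally, $R(\Delta_c)=2/\pi$ by continuity.

(ii) If $pq\ge1/6$, Lemma 2 and (4.4) show that $R$ is strictly increasing. If $pq<1/6$, Lemma 1 and (4.4) show that
$$R\text{ is strictly decreasing on some interval }[0,\delta_1].\tag{4.5}$$

(iii) Let $p\to0$ along a sequence on which $p\Delta_c^2\to c$. Take an optimal threshold event $H$ for $\delta=\Delta_c$, and pass to a subsequence on which $P$ converges. We have
$$\operatorname{cov}(Z,1_H)\le\phi(\Phi^{-1}(P)),\qquad \operatorname{cov}(\delta Y,1_H)\le\delta\min\{p,\sqrt{pqP(1-P)}\}.$$

If $P(1-P)\to0$, the first covariance is $o(\sqrt{P(1-P)})$. Hence $2/\pi=R(\Delta_c)\le c/(1+c)+o(1)$, that is, $c\ge2/(\pi-2)$, as required.

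Otherwise the second covariance is negligible, because $p\delta\to0$. Then $2/\pi\le(2/\pi)/(1+c)$, so $c=0$. In that case $Z+\delta(Y-p)\to Z$ in mean square and $t$ stays bounded. Hence $t\to0$, $a\to0$ and $f\to\phi(0)$. Since $R\le R(\Delta_c)$ to the left of $\Delta_c$, (4.4) gives $A\ge f$. As $A$ is an average of $\phi$ over $[-a,\delta-a]$, this forces $\delta\to0$. Lemma 1 then gives $A<f$, a contradiction. ∎

Just below $\Delta_c$ the best partition has EMCR $1/2$. As $p\to0$, the Bayes rule at that separation has EMCR at most $\exp\{-(1+o(1))/(4(\pi-2)p)\}$.

### 4.3. The iteration

**Proposition 3.** *Let $pq\ge1/6$ and $\Delta>0$. Start the population iteration (3.1) from any half-space whose normal is not orthogonal to $\mu_1-\mu_0$. Then the normals converge to the Bayes direction, up to sign. Every accumulation point of the iterates is a parallel fixed point.*

**Proof.** By (4.2), the sign of $v_1$ and the direction of $v_\perp$ are preserved. The state is therefore $(\delta,t)$, with $\delta>0$. By (3.2), $\rho$ is nondecreasing. Since $\rho\to0$ as $|t|\to\infty$, the states stay bounded.

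By continuity and the strict form of (3.2), all accumulation points are fixed points. Thus the distance between successive states tends to zero. By Lemma 2 and (4.2), a fixed point has $\delta=\Delta$ or $(\delta,t)=(0,0)$. It remains to exclude convergence to $(0,0)$.

Near that point put $y=t-t^*(\delta)$ and $\xi=\delta^+/\delta-1$. By (4.2), $\xi$ has the sign of $A-f$, and $|\xi|\le C|A-f|$. The derivative $\partial_t(A-f)$ vanishes at $\delta=0$, and $A>f$ at $t^*(\delta)$. Therefore
$$\xi\ge-C\delta|y|.$$
The new threshold differs from $\Gamma(\delta,t)$ by $O(\|v^+-v\|)=O(\delta|\xi|)$. Since $\partial_t\Gamma(0,0)=2/\pi<3/4$ and $t^*$ is smooth,
$$|y^+|\le\tfrac34|y|+C\delta|\xi|.$$
One step therefore increases $\log\delta-|y|$ by at least $\log(1+\xi)+|y|/4-C\delta|\xi|$. Close to $(0,0)$ this is nonnegative. For $\xi\ge0$ the first term dominates the last. For $\xi<0$ we have $|\xi|\le C\delta|y|$, and the second term dominates both others. Hence $\log\delta$ cannot tend to $-\infty$. ∎

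## 5. A lower bound for finite sample sizes

When $pq<1/6$, a large separation repairs the global optimum. We now show that it does not repair the algorithm. Let (3.1) be run on the empirical distribution of $n$ independent observations. The EMCR of an iterate refers to a new observation.

We consider two kinds of random start:

- a hyperplane through the sample mean, with normal uniformly distributed after the sample is whitened;
- an assignment of the observations by fair coin tosses.

**Proposition 4.** *Let $pq<1/6$ and $0<\eta<1/4$. There are $c,C>0$, depending only on $p$ and $\eta$, such that the following hold for all $d\ge2$, $n\ge Cd$, $\Sigma$ and $\Delta>0$.*

*(i) With probability at least $1-Ce^{-cn}$, simultaneously for all initial half-spaces $H_0=\{v'X>t\}$ with $\eta\le\Pr(H_0)\le1-\eta$ and $|\operatorname{corr}(v'X,Y)|\le c$,*
$$\mathrm{EMCR}(H_k)\ge\tfrac12-\eta\quad\text{for all }k\ge C.$$

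*(ii) With probability at least $1-Ce^{-cd}$, the same conclusion holds for every one of $\lfloor e^{cd}\rfloor$ independent random starts of either kind.*

**Proof.** (i) Put $\tilde X=T^{-1/2}X$ and write $H=\{w'\tilde X>s\}$ with $\|w\|=1$. Let $r=\operatorname{corr}(w'\tilde X,Y)=\sqrt\theta\,w_1$. Then $r^2=pq\delta^2/V$ and $s=t/\sqrt V$. So $\rho(H)$ and $\mathrm{EMCR}(H)$ depend only on $(p,r,s)$. Formula (4.1) becomes
$$E[\tilde X1_H]=f\sqrt V\,w+\sqrt{\theta pq}\;\delta(A-f)e_1.\tag{5.1}$$
For bounded $s$ and small $r$, the last term is $O(r^2)$, uniformly in $d$ and $\Delta$.

*Sampling error.* Fix $\zeta>0$. Consider the event that the empirical values of
$$E\tilde X,\qquad E\tilde X\tilde X',\qquad \Pr(H),\qquad E[\tilde X1_H]$$
are within $\zeta$ of their population values for all half-spaces $H$, in Euclidean or operator norm. This event has probability at least $1-Ce^{-cn}$ when $n\ge Cd$, with constants depending on $p$ and $\zeta$.

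For the first two quantities this is the standard bound for isotropic sub-Gaussian vectors; the sub-Gaussian norm of $\tilde X$ is bounded in terms of $p$. For the third it is the Vapnik–Chervonenkis (VC) inequality. See Vershynin (2018, Chapters 4 and 8) for both. For the fourth, write for a unit vector $u$
$$E[u'\tilde X1_H]=\int_0^\infty\{\Pr(H,\,u'\tilde X>y)-\Pr(H,\,u'\tilde X<-y)\}\,dy .$$
Intersections of two half-spaces have VC dimension $O(d)$, which controls the integral over $[0,L]$. The remainder is $O(1/L)$ under both distributions, by the second moment bound.

Put $S=\eta^{-1/2}$. By Chebyshev's inequality, $|s_0|\le S$. On the above event, for $|s|\le S$ and small $r$ and $\zeta$, (5.1) shows that the sample step satisfies
$$r^+=r+O(r^2+\zeta),\qquad s^+=\Gamma_0(s)+O(|r|+\zeta).\tag{5.2}$$
Also, the empirical value $\hat\rho(H)$ equals $\rho(H)+O(\zeta)$. The implied constants depend only on $p$ and $\eta$.

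*The barrier.* Choose $s_1$ small, and then $r_1$ small, so that the box $B=\{|r|\le r_1,\ |s|\le s_1\}$ has three properties.

1. Every half-space in $B$ has EMCR at least $1/2-\eta$.
2. As a function of $|r|$, $R$ is strictly decreasing on $[0,2r_1]$. This is possible by (4.5).
3. For small $\zeta$, one sample step maps $B$ into $\{|r|\le2r_1,\ |s|\le s_1\}$. This follows from (5.2) and $\Gamma_0(s_1)<s_1$.

Let $R_1<2/\pi$ be the value of $R$ at $r_1$. Choose a neighborhood $B_0\subset B$ of the origin on which $\rho>(R_1+2/\pi)/2$. The iterates of $\Gamma_0$ tend to zero uniformly on $[-S,S]$. By (5.2), there is therefore a fixed $m$ such that $H_m\in B_0$ whenever $|r_0|$ and $\zeta$ are small enough.

Suppose that $k\ge m$ and $H_k\in B$. By property 3, $|r_{k+1}|\le2r_1$ and $|s_{k+1}|\le s_1$. By (3.2), $\hat\rho$ is nondecreasing, so for small $\zeta$
$$\rho(H_{k+1})\ge\rho(H_m)-O(\zeta)>R_1 .$$
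Since $\rho\le R$, property 2 gives $|r_{k+1}|<r_1$. Thus all later iterates remain in $B$, and (i) follows from property 1.

(ii) Condition on a sample in the above event. Its covariance matrix is close to $I$ in the coordinates $\tilde X$.

For the first kind of start, $s_0=O(\zeta)$. Concentration on the sphere makes $|r_0|$ smaller than any prescribed constant, except with probability exponentially small in $d$.

For the second kind, let $x_i$ be the centered, sample-whitened observations and $\xi_i=\pm1$ the tosses. The normal of the first half-space is proportional to $G=n^{-1/2}\sum\xi_ix_i$. This is an orthogonal projection of $(\xi_i)$ onto $d$ dimensions. By the Hanson–Wright and Hoeffding inequalities, except with probability exponentially small in $d$:

- $d/2\le\|G\|^2\le2d$;
- the component of $G$ in any one fixed direction is at most a prescribed small multiple of $\sqrt d$;
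- both groups have at least $n/4$ members.

Then $|r|$ is small and $s=O(\zeta+\sqrt{d/n})$.

In both cases (i) applies. A union bound over the starts completes the proof, after decreasing $c$. ∎

## 6. Discussion

For two homoscedastic normal clusters, the Mahalanobis distance makes the performance of K-means depend on $\Sigma$ only through $\Delta$. It does not remove elongation. After whitening, the clusters have elongation $\sqrt{1+pq\Delta^2}$ across the line joining their means, whatever their original shape. The mixing proportion decides whether K-means overcomes this elongation. If the smaller cluster holds less than about 21% of the population, the remedy introduces a failure even for distant spherical clusters.

The results have limits. A parallel boundary need not be the Bayes boundary, since the cut point is that of univariate K-means. Proposition 3 concerns the population only. Proposition 4 is a lower bound for this algorithm with uninformed starts, and does not apply to starts based on skewness or kurtosis. Robust scatter matrices, cluster-specific covariance matrices and the pairwise estimator of Art et al. (1982) fall outside Proposition 1. These variants, and the case $K>2$, are not treated here.

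## Appendix

### A.1. Common identities

Let $\delta>0$, let $t$ be self-consistent, and suppose that $A\le f$. Put
$$\varepsilon=q-p,\quad h=\frac\delta2,\quad \nu=\frac{b-a}2,\quad x=\frac\nu h,\quad z=h^2,\quad u=\nu h=xz,$$
$$\sigma=\frac{\Psi(b)-\Psi(a)}{\Psi(b)+\Psi(a)},\qquad j=\frac{AM}{1/4-D^2},\qquad\lambda=1-j .$$
Since $AV\le M$ and $\rho=M^2/\{V(1/4-D^2)\}$,
$$4A^2V\le j\le\rho<1.\tag{A.1}$$
If $A=f$, then $j=\rho=\bar J$.

Self-consistency says that $At=jD$. Here $t=h(\varepsilon-x)$ and $D=hA(\varepsilon-\sigma)$. Therefore
$$\lambda(\varepsilon-x)=j(x-\sigma).\tag{A.2}$$
We cannot have $a=b$, since that gives $A>f$. Because $\Psi(y)/y$ decreases for $y>0$, $\sigma$ lies strictly between $0$ and $x$. As $\varepsilon\ge0$, (A.2) forces $0<\sigma<x<\varepsilon$.

In particular $b>a$, so $A\le f<\phi(a)$. Jensen's inequality gives $A\ge\phi(0)\exp\{-(a^2-ab+b^2)/6\}$. Hence $b>2a$, and
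$$1/3<x<\varepsilon<1.\tag{A.3}$$

Let $U$ have density proportional to $\cosh(us)$ on $0\le s\le1$. Put $Q=(1-U^2)/2$ and $I(y)=E\,e^{yQ}$. Integration gives
$$k:=EQ=\frac{u\coth u-1}{u^2}=\sum_{i\ge1}\frac2{u^2+i^2\pi^2}\le\frac13 .$$
Write $\Psi(b)+\Psi(a)=h\int_{-1}^1\phi(\nu+hs)\,ds$ and $\Psi(b)-\Psi(a)=\nu\int_{-1}^1\phi(h+\nu s)\,ds$. We obtain
$$A=\phi(\nu)e^{-z/2}\frac{\sinh u}{u}I(z),\qquad f=\phi(\nu)e^{-z/2}(\cosh u+\varepsilon\sinh u),\qquad\frac\sigma x=\frac{I(\nu^2)}{I(z)}.$$
Thus $A\le f$ is equivalent to
$$1+ku^2+\varepsilon u\ge I(z),\tag{A.4}$$
with equality exactly when $A=f$.

### A.2. Proof of Lemma 2

Suppose that $A\le f$ and $pq\ge1/6$, so that $\varepsilon^2\le1/3$.

*Step 1: $j\ge1/2$.* Put $r=a/\delta=(1-x)/2$. By (A.3), $0.21<p<r<1/2$. We have $A=E\phi(\delta U_1)$, where $U_1$ is uniform on $[-r,1-r]$. Let $U_2\sim N(0,1/6)$. We claim that for all $y\ge0$,
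$$\Pr(|U_1|\le y)\ge\frac{\sqrt\pi}2\Pr(|U_2|\le y)=\sqrt3\int_0^ye^{-3s^2}ds.$$
The left side is $2y$ for $y\le r$ and $1$ for $y\ge1-r$, and the claim is then clear. In between, the left side is $r+y$. The right side minus $y$ is largest at $y_0=\sqrt{(\log3)/6}$. There it is at most
$$\sqrt3\,(y_0-y_0^3+0.9y_0^5)-y_0<0.21<r .$$
This proves the claim. Since $\phi(\delta y)$ decreases in $|y|$,
$$A\ge\frac{\sqrt\pi}2E\phi(\delta U_2)=\{8(1+\delta^2/6)\}^{-1/2}.$$
Now (A.1) gives $j\ge1/2$.

*Step 2: a contradiction with (A.4).* Put $\kappa=kz$. The function $\log I$ is convex, with slope $k$ at zero. Hence $\sigma/x\le e^{-\kappa(1-x^2)}\le e^{-2\kappa/3}$. By (A.2) and Step 1, $\varepsilon\ge2x-\sigma$, so
$$xG\le\varepsilon\le1/\sqrt3,\qquad G:=2-e^{-2\kappa/3}.$$
Since $x>1/3$, we get $G<\sqrt3$ and so $\kappa<2$. On this range concavity gives $G\ge1+\kappa/3$. In particular $G^2>\kappa^2/3$.

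The function $\ell(u)=ku=\coth u-1/u$ satisfies $\ell'=1-\ell^2-2\ell/u$. It also satisfies $\ell'\le\ell/u$, because $k$ decreases in $u$. This yields the classical bound $u\le3\ell/(1-\ell^2)$. Here $\ell=x\kappa$. Jensen's inequality in (A.4) gives $e^\kappa-1\le u(\varepsilon+x\kappa)$, and hence
$$\frac{e^\kappa-1}\kappa\le\frac{3x(\varepsilon+x\kappa)}{1-x^2\kappa^2}\le\frac{G+\kappa}{G^2-\kappa^2/3}.\tag{A.5}$$
The last expression decreases in $G$.

If $\kappa\le3/4$, then $G\ge1+2\kappa/3-2\kappa^2/9\ge1+\kappa/2$. The right side of (A.5) is then less than $1+\kappa/2$, because
$$(1+\kappa/2)(1+\kappa-\kappa^2/12)-(1+3\kappa/2)=5\kappa^2/12-\kappa^3/24>0 .$$

If $3/4\le\kappa<2$, use $G\ge1+\kappa/3$. The right side of (A.5) is less than $1+\kappa/2+\kappa^2/6$, because
$$\Big(1+\frac\kappa2+\frac{\kappa^2}6\Big)\Big(1+\frac{2\kappa}3-\frac{2\kappa^2}9\Big)-\Big(1+\frac{4\kappa}3\Big)=\kappa\Big(\frac{5\kappa}{18}-\frac{\kappa^3}{27}-\frac16\Big)>0 .$$
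(The last factor is concave and is positive at $3/4$ and at $2$.)

Both cases contradict the power series of the left side of (A.5). ∎

### A.3. Proof of Lemma 3

Suppose that $\delta>0$ is a local maximum with $R(\delta)\ge2/\pi$, and let $t$ be an optimal threshold. By (4.4), $A=f$. Section A.1 therefore applies, with $j=R(\delta)$ and $\lambda<0.364$. By Lemma 2, $\varepsilon^2>1/3$.

At nearby values of $(\delta,t)$, (4.4) gives $\bar J\le R(\delta A/f)\le j$. So $\bar J$ has a local maximum at our point.

*Step 1: the second-order condition.* Use the coordinates $\pi_0=\Phi(a)$ and $\pi_1=\Phi(-b)$. Put $\bar\pi=q\pi_0+p\pi_1$ and $\psi=\phi\circ\Phi^{-1}$, so that $\psi'=-\Phi^{-1}$ and $\psi''=-1/\psi$. The function
$$j\bar\pi(1-\bar\pi)-\{q\psi(\pi_0)+p\psi(\pi_1)\}^2-pq(\pi_0-\pi_1)^2$$
has a local minimum. Half its second differential in the direction $(y_0/q,\,y_1/p)$ is
$$\lambda(y_0+y_1)^2-(ay_0-by_1)^2-\alpha y_0^2+\beta y_1^2,$$
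where, because $\phi(a)/\phi(b)=e^{2u}$,
$$\alpha=\frac pq(1-e^{-2u}),\qquad\beta=\frac qp(e^{2u}-1).$$
This form is positive semidefinite. Its first diagonal entry and its determinant give
$$a^2<\lambda,\qquad\lambda(\beta-\alpha-\delta^2)\ge a^2\beta-b^2\alpha+\alpha\beta.\tag{A.6}$$

*Step 2: bounds on the parameters.* By (A.6), $a<0.61$. Since $t>0$, we have $b<q\delta$, and so
$$b\phi(a)<\delta f=\Psi(a)+\Psi(b)<\Phi(a).$$
Both $\Phi(a)/\phi(a)$ and $\Phi(a)/\phi(a)-a$ increase for $a>0$, and $\Phi(0.61)/\phi(0.61)<2.21$. Hence $z<2$ and $\nu<1$.

The density of $U$ is increasing, so $EQ^i/i!$ is at most its value $1/(2i+1)!!$ under the uniform density. Thus
$$I(z)\le1+kz+\frac{z^2/15}{1-z/7}\le1+kz+\frac{7z^2}{75}.$$
Put $\omega=\varepsilon x$ and $c_0=0.28$. Equality in (A.4) gives $\omega\le k(1-\nu^2)+7z/75$. Using $k\le1/3$ and $\nu^2=x^2z$, we obtain
$$3\omega-1\le z(c_0-x^2)=u(c_0/x-x).\tag{A.7}$$
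Since $\omega>x^2$, this implies $x^2<1/3$.

Next, $\Psi(y)/y=\int_0^1\phi(ys)\,ds$ has logarithmic derivative at least $-y/3$. Therefore
$$x-\sigma\le\operatorname{artanh}x-\operatorname{artanh}\sigma=\frac12\log\frac{b\Psi(a)}{a\Psi(b)}\le\frac{b^2-a^2}{12}=\frac u3 .$$
With $\gamma=\varepsilon-x$, (A.2) yields
$$\lambda\gamma\le(1-\lambda)u/3.\tag{A.8}$$

*Step 3: an algebraic inequality.* Put $\tau=\tanh u$. Multiply the second inequality in (A.6) by $2xpq/\sinh2u$, and use $2aq=h(1-\omega+\gamma)$ and $2bp=h(1-\omega-\gamma)$. The result is
$$\lambda\Big\{3\omega-1+\varepsilon\gamma+(1-\varepsilon^2)\Big(1-\frac{2u}{\sinh2u}\Big)\Big\}-xB\tau\ \ge\ 2u\gamma(1-\omega)+u\tau\{(1-\omega)^2+\gamma^2\},\tag{A.9}$$
where
$$B=1-\varepsilon^2-\lambda(1+\varepsilon^2)\le(1-\lambda)(1-\varepsilon^2).$$

Comparing coefficients gives $\sinh y-y\le y(\cosh y-1)/3$, which is the same as $1-2u/\sinh2u\le2u\tau/3$. The bound $k\le1/3$ gives $0\le u-\tau\le u^2\tau/3$. As $xu=\nu^2<1$,
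$$-xB\tau\le-xBu+(1-\lambda)(1-\varepsilon^2)u\tau/3 .$$
After these substitutions, the coefficient of $u\tau$ on the left of (A.9) is
$$(1-\varepsilon^2)(1+\lambda)/3\le(1-\varepsilon^2)(1-x^2)\le(1-\omega)^2 .$$
So the terms in $u\tau$ can be dropped from both sides. Insert (A.7) and (A.8), and divide by $u$:
$$\lambda(c_0/x-x)+(1-\lambda)\varepsilon/3-xB-2\gamma(1-\omega)\ge0 .$$
Dividing by $\varepsilon$ and collecting terms gives
$$\Xi:=\lambda\Big(\frac{c_0}\omega+\omega-\frac13\Big)+x^2\Big(\frac1\omega-2\Big)+3\omega-\frac53\ \ge0 .$$

*Step 4: $\Xi$ is negative.* Note that $\lambda c_0<1/9$. From $\varepsilon^2>1/3$ and (A.3) we have $\omega^2<x^2<3\omega^2$ and $\omega>0.19$.

If $\omega\le1/3$, then
$$\Xi<\frac1{9\omega}+6\omega-6\omega^2-\frac53=\frac{(1-3\omega)(1-12\omega+18\omega^2)}{9\omega}\le0,$$
because the quadratic factor is negative on $[0.19,1/3]$.

If $\omega>1/3$, put $y=3\omega-1$. By (A.7) and $z<2$, we have $\omega^2<x^2\le c_0-y/2$. This forces $y<1/4$. On that range $c_0/\omega+\omega-1/3\le3c_0$ and $0<1/\omega-2\le1-2y$. Hence
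$$\Xi<\frac13+\Big(c_0-\frac y2\Big)(1-2y)+y-\frac23=0.28-0.06y+y^2-\frac13<0 .$$

Both cases contradict $\Xi\ge0$. ∎

## References

Art, D., Gnanadesikan, R., Kettenring, J.R., 1982. Data-based metrics for cluster analysis. Utilitas Math. 21A, 75–99.

Chakravarti, P., Balakrishnan, S., Wasserman, L., 2019. Gaussian mixture clustering using relative tests of fit. arXiv:1910.02566.

Davis, D., Díaz, M., Wang, K., 2021. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

Flammarion, N., Palaniappan, B., Bach, F., 2017. Robust discriminative clustering with sparse regularizers. J. Mach. Learn. Res. 18. arXiv:1608.08052.

Friedman, H.P., Rubin, J., 1967. On some invariant criteria for grouping data. J. Amer. Statist. Assoc. 62, 1159–1178.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M.J., Jordan, M.I., 2016. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. Adv. Neural Inf. Process. Syst. 29.

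Lederman, R.R., Silva-Sánchez, D., Chen, Z., Mordant, G., Balanov, A., Bendory, T., 2026. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.

Peña, D., Prieto, F.J., 2001. Cluster identification using projections. J. Amer. Statist. Assoc. 96, 1433–1445.

Qiu, D., 2010. A comparative study of the K-means algorithm and the normal mixture model for clustering: bivariate homoscedastic case. J. Statist. Plann. Inference 140, 1701–1711.

Qiu, D., Tamhane, A.C., 2007. A comparative study of the K-means algorithm and the normal mixture model for clustering: univariate case. J. Statist. Plann. Inference 137, 3722–3740.

Radojičić, U., Nordhausen, K., Virta, J., 2021. Large-sample properties of blind estimation of the linear discriminant using projection pursuit. arXiv:2103.04678.

Scott, A.J., Symons, M.J., 1971. Clustering methods based on likelihood ratio criteria. Biometrics 27, 387–397.

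Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press, Cambridge.
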